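# Deadlock in Parameterized-Chain Networks with Several Input Nodes: Exact Conditions and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parameterized-chain network joins finitely many fixed subprocesses by chains of identical subprocesses of unspecified length. For networks with one input node, Zibaeenejad and Thistle stated a sufficient condition for partial deadlock and a necessary condition for total deadlock. We show that both need correction, and we prove a corrected and more general theorem. It uses local assumptions implied by theirs. It allows any number of input nodes, and any topology in which every node is reachable from a *source* subprocess. A generalized circular wait is reachable if and only if the local dependencies form a certain *pattern*. Total deadlock is reachable only if some pattern contains every source. The converse holds if the network starts empty, or if every circuit contains a source and no other subprocess can cycle without input. The pattern conditions can be tested in polynomial time, for given or unspecified chain lengths. Some extra hypothesis is needed for a decidable converse: under the original assumptions alone, we prove that total deadlock is undecidable.

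## I. Introduction

Railways and production lines are often built from a few junctions and long chains of identical elements. A *parameterized network* leaves the chain lengths open, so that one model stands for infinitely many finite-state systems. Verifying such families is undecidable in general [4], even on rings [5].

Zibaeenejad and Thistle found a decidable class of rings by means of *weak invariant simulation* [2]. In [1] they extended this approach to *parameterized-chain networks* (PCN). A PCN may branch, but all branches must rejoin at one input node, which must also be an inexhaustible source. Their main result [1, Theorem 2] concerns the full, consistent subgraphs of a dependency graph. It states that (a) every state represented by such a subgraph is a reachable partial deadlock, and (b) total deadlock requires such a subgraph.

Moodi [3] implemented the search for these subgraphs and applied it to a train network lying outside the theory. Structural invariants [6] cover other parameterized architectures, but give only sufficient conditions for deadlock-freedom. The same is true of the classical analysis of fixed networks through pairs of neighbors [7].

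In this paper we improve [1, Theorem 2] in four respects.

1. **Correction.** Both parts fail as stated in [1]. We replace fullness by a condition that is valid under the same assumptions.
2. **Generality and exactness.** Under weaker local assumptions, we allow any number of input nodes, which need not be sources. Every node need only be reachable from a source. We obtain a necessary and sufficient condition for a reachable generalized circular wait. Under either of two further checkable hypotheses, we obtain one for total deadlock (Theorem 1).
3. **Complexity.** These conditions can be tested in polynomial time, and they have witnesses with chains of linear length (Theorem 2).
4. **Undecidability.** Under the assumptions of [1] alone, no decidable condition characterizes total deadlock (Theorem 3).

The dependency graph, and the idea of filling a circuit backwards, come from [1], [2]. Pruning a graph of AND and OR waits is a standard technique [8], [9]. Our undecidability proof uses the known simulation of Turing machines by one-way cellular automata [10].

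Section II fixes notation. Section III gives the model and an example. Section IV defines patterns and presents the counterexamples. Section V proves the main results, and Section VI concludes. Intermediate results are in the appendix.

## II. Preliminaries

### A. Graphs and generators

Network graphs are finite, directed and without loops. A *circuit* is a directed cycle. A *forest* is a disjoint union of trees whose arcs point away from the roots.

A *generator*, or *subprocess*, is a finite nondeterministic transition system with an initial state from which all its states are reachable. We write $\mathrm{En}(x)$ for the set of events enabled at state $x$. A *run* is a path in the transition graph. It is *initial* if it starts at the initial state, and *over* $\Delta$ if all its events lie in $\Delta$.

A *network* places at each node $u$ of a graph a generator with state set $X_u$ and initial state $x_u^0$. Each node has an alphabet $L_u$ of *local* events, and each arc $e=(u,v)$ has a nonempty alphabet $\Sigma_e$ of *shared* events. These alphabets are pairwise disjoint. The events of $\Sigma_e$ are *outputs* of $u$ and *inputs* of $v$. As in [1], each of them labels a transition of both subprocesses.

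The network evolves as the synchronous product: a local event moves its owner, and an event of $\Sigma_e$ moves both ends of $e$. We write $z_u$ for the component of a global state $z$ at $u$, and $P_e(r)$ for the word of $\Sigma_e$-events along a run $r$.

### B. Weak invariant simulation

A relation $\mathcal S\subseteq X_u\times X_v$ is a *weak invariant simulation* w.r.t. an alphabet $\Theta$ [2] if every $(x,y)\in\mathcal S$ has two properties:

- every run of $v$ from $y$ is matched by a run of $u$ from $x$ with the same projection onto $\Theta$;
- any two runs from $x$ and $y$ with the same projection end in a pair of $\mathcal S$.

Call an arc $e=(u,v)$ *free* if, from every state, $u$ can enable any chosen event of $\Sigma_e$ without executing an event of $\Sigma_e$. In that case $X_u\times X_v$ is a weak invariant simulation w.r.t. $\Sigma_e$.

## III. The network model

### A. An illustrative example: a railway

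We extend the two-car trains of [1] to an arbitrary map of stations and one-way lines. Line $\ell$ consists of $M_\ell$ spaces followed by a platform, where the two cars are rejoined. All initial states are $0$, and $s$ and $d$ denote moves of the first and second car. With the index $\ell$ omitted on the spaces and the platform, the subprocesses are

$$
\begin{aligned}
\text{space } i:&\quad 0\xrightarrow{s_i}1\xrightarrow{s_{i+1}}2\xrightarrow{d_i}3\xrightarrow{d_{i+1}}0,\\
\text{platform}:&\quad 0\xrightarrow{s_{M+1}}1\xrightarrow{d_{M+1}}2\xrightarrow{t}0,\\
\text{station}:&\quad 0\xrightarrow{t^{k}}1\xrightarrow{s_1^\ell}2_\ell\xrightarrow{d_1^\ell}0,\qquad 1\xrightarrow{o}0 .
\end{aligned}
$$

Here $k$ ranges over the incoming lines of the station and $\ell$ over its outgoing lines. The local event $o$ removes a train. Some stations are *entries*, with a further local transition $0\to1$. We suppose that every entry has an outgoing line and that every station is reachable from an entry.

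### B. Generalized parameterized-chain networks

A *generalized PCN* (GPCN) is a graph whose nodes are either *distinguished* or *parameterized*. A distinguished node carries a generator. A parameterized node $P$ has in-degree and out-degree one. It carries a template generator whose inputs and outputs are two copies of one alphabet. An *instance* replaces each $P$ by a chain of $M_P\ge3$ copies of its template. Some distinguished nodes are declared *sources*.

An *input node* is a node of in-degree greater than one, and an *output node* is one of out-degree greater than one. A *PCN* in the sense of [1] is strongly connected and has exactly one input node, which is neither an output node nor adjacent to one. The assumptions of [1] are:

1. Every transition graph is strongly connected.
2. Every output is enabled at exactly one state of its sender.
3. On every arc $e$, the initial pair lies in a weak invariant simulation w.r.t. $\Sigma_e$.
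4. No state of the input node enables both an input and an output.
5. The reachable pairs in the product of the input node and its successor lie in a weak invariant simulation w.r.t. all shared events of the input node.
6. On every arc leaving an output node, the initial pair lies in a weak invariant simulation w.r.t. all outputs of that node.

We refer to these as (1)–(6).

### C. Assumptions on a GPCN

A state is *stable* if it enables no local event, and *waiting* if it enables no local event and no input. The only *feed* of a source $u$ is $L_u$. The feeds of any other node $u$ are the alphabets $L_u\cup\Sigma_d$, one for each incoming arc $d$.

Let $e=(u,v)$ be an arc and $y\in X_v$. The set $N_e(y)$ of *requests* of $y$ consists of those $\sigma\in\Sigma_e$ that $v$ can enable from $y$ without executing an event of $\Sigma_e$.

A pair $(x,y)\in X_u\times X_v$ is *aligned* on $e$ if there are initial runs $r$ of $u$ and $t$ of $v$, ending in $x$ and $y$, such that $P_e(r)=P_e(t)$ and the last output in $r$, if any, belongs to $\Sigma_e$.

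We assume the following in every instance, for all nodes $u$ and arcs $e=(u,v)$.

- **(A0)** Every source has an outgoing arc, and every node is reachable from a source.
- **(A1)** $N_e(y)\neq\emptyset$ for every $y\in X_v$.
- **(A2)** An event enabled at a waiting state of $u$ is enabled at no other state of $u$.
- **(A3)** If $(x,y)$ is aligned on $e$, $\sigma\in N_e(y)$, and $\Delta$ is a feed of $u$, then some run over $\Delta$ leads from $x$ to a state enabling $\sigma$.
- **(A4)** Let $x$ be a stable state of $u$ that enables an input. If $u$ is a source, then $x$ enables no output. Otherwise $x$ enables an input on every incoming arc.

By (A3), a source can meet its successor's requests unaided, and any other node can meet them using any one incoming arc. By (A4), a non-source that is waiting for input does not insist on a particular arc. The railway satisfies (A0)–(A4), with the entries as sources.

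**Proposition 1.** A PCN satisfying (1)–(6) satisfies (A0)–(A4), with its input node as the only source.

The proof is in the appendix. Two optional conditions will be used only where stated.

- **(B1)** *Empty start.* Every non-source can move by local events from its initial state to a state that enables only inputs.
- **(B2)** *No free running.* Every cycle in the transition graph of a non-source contains an input.

## IV. The deadlock analysis

### A. Deadlocks and jams

A reachable state $z$ is a *total deadlock* if no event can occur in it. It is a *partial deadlock of* a node set $K$ if no node of $K$ takes part in any run from $z$. We formalize generalized circular waits as follows.

**Definition 1.** A nonempty node set $K$ is a *jam* in $z$ if $z_u$ is waiting for all $u\in K$, and $\mathrm{En}(z_u)\cap N_e(z_v)=\emptyset$ for every arc $e=(u,v)$ with $u\in K$ and $v\notin K$.

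A jam in a reachable state is a partial deadlock. Indeed, the first event involving $K$ would be an output along such an arc, and it would belong to both sets.

### B. Patterns

For $e=(u,v)$ and $y\in X_v$, let $\pi_e(y)$ be the waiting state of $u$ that enables all of $N_e(y)$, if there is one. It is unique by (A1) and (A2). A *home state* of $u$ is a waiting state reachable from $x_u^0$ without outputs. By Lemma 3, a node has at most one home state.

**Definition 2.** A *pattern* $(K,F,x)$ of an instance consists of a nonempty node set $K$, a set $F$ of arcs with both ends in $K$, and a waiting state $x_u$ for each $u\in K$, such that:

- $x_u=\pi_e(x_v)$ for every $e=(u,v)\in F$;
- $F$ contains **all** arcs leaving $u\in K$ if $x_u$ is a home state, and **exactly one** of them otherwise.

The pattern is *rooted* if every node of $K$ is reachable along $F$ from a source in $K$.

A node without outgoing arcs has no waiting state, by (A0) and (A1). So every node of a pattern has an outgoing arc in $F$.

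The nodes reachable along $F$ from a nonempty subset of $K$ again form a pattern. Hence every pattern contains a strongly connected one. Likewise, every pattern containing all sources contains a rooted one with the same property.

### C. Comparison with full subgraphs

The pairs $(\pi_e(y),y)$ take the place of the forward-dependent pairs of [1]. A subgraph is *full* in [1] if each of its states of an output node has an arc to every successor for which that state enables an output. Definition 2 agrees with this rule when every waiting state with outputs on two arcs is a home state. Proposition 7 of [1] asserts this property for reachable states, but it does not follow from (1)–(6).

Consider the PCN with circuits $I\to R\to O\to A\to I$ and $I\to R\to O\to B\to I$. The node $R$ is parameterized, the event $\iota$ is local, and all initial states are $0$:

$$
\begin{aligned}
I&:\ 0\xrightarrow{\iota,\gamma,\delta}1\xrightarrow{r_1}0, &
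R_i&:\ 0\xrightarrow{r_i}1\xrightarrow{r_{i+1}}0,\\
O&:\ 0\xrightarrow{r_{M+1}}1\xrightarrow{\alpha,\beta}2\xrightarrow{\alpha',\beta'}0, &
A&:\ 0\xrightarrow{\alpha}1\xrightarrow{\gamma}2\xrightarrow{\alpha'}0 .
\end{aligned}
$$

We use two versions of $B$, given below. In both, (1), (2) and (4) are immediate. All arcs are free, which gives (3), and $\iota$ gives (5). For (6), relate states $0,1$ of $O$ to the successor's states that request the unprimed event, and state $2$ to those that request the primed event.

In both versions, the dependency graph of [1] has the arcs

$$(1_I,1_R),\ (1_R,1_R),\ (1_R,1_O),\ (1_R,2_O),\ (2_O,1_A),\ (1_A,1_I),$$

and two further arcs involving $B$.

*Part (a) of [1, Theorem 2] fails.* Let $B$ be $0\xrightarrow{\beta}1\xrightarrow{\delta}2\xrightarrow{\beta'}0$. The further arcs are $(2_O,1_B)$ and $(1_B,1_I)$. The subgraph on $1_I,1_R,2_O,1_A,1_B$ is full and consistent. However, by induction on runs, exactly one of $A,B$ is away from $0$ when $O$ is in state $2$, and neither is otherwise. So the represented states are unreachable.

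*Part (b) fails.* Let $B$ be $0\xrightarrow{\beta}1\xrightarrow{\beta'}2\xrightarrow{\delta}0$. The further arcs are $(1_O,2_B)$ and $(2_B,1_I)$. Now $1_O$ has no arc to $A$, and $2_O$ has no arc to $B$, so there is no full, consistent subgraph. Yet we can pass one item to $O$, execute $\alpha$, and then fill $R$ and $I$. This reaches a total deadlock, with $O$ in state $2$, $B$ in state $0$, and all other nodes in state $1$.

In both versions $2_O$ is not a home state. Definition 2 therefore asks for only one arc from it.

### D. The dependency graph

For each parameterized node $P$, either prescribe $M_P$ or allow all $M_P\ge3$. Let $\pi_P$ be the partial map $\pi_e$ for an arc between two copies of its template. Form the *reduced graph* by replacing $P$ with an arc $(P',P'')$, whose ends stand for the first and last copy.

The *dependency graph* has a vertex $(u,x)$ for each node $u$ of the reduced graph and each waiting state $x$ of $u$. For every waiting state $y$, and wherever the maps are defined, it has the arcs

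- $(P',\pi_P^{M_P-1}(y))\to(P'',y)$ for each allowed $M_P$;
- $(u,\pi_e(y))\to(v,y)$ for every other arc $e=(u,v)$ of the reduced graph.

Repeatedly delete a vertex $(u,x)$ if it has no successor left, or if $x$ is a home state and has no successor left along some arc leaving $u$. Let $Z_u$ be the set of states that survive at $u$.

## V. Main results

The first theorem relates patterns to deadlocks. Its proof uses Lemmas 1–5 of the appendix. By Proposition 1, it applies to every PCN covered by [1].

**Theorem 1.** Consider an instance of a GPCN satisfying (A0)–(A4).

(a) If $K$ is a jam in a reachable state $z$, then $(K,F,z|_K)$ is a pattern for some $F$. Conversely, if a pattern $(K,F,x)$ is rooted or strongly connected, then $K$ is a jam in some reachable state $z$ with $z|_K=x$. In particular, a jam is reachable if and only if a pattern exists.

(b) In a total deadlock, the waiting nodes form a jam containing all sources. Hence some pattern contains all sources.

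(c) Assume (B2). The set of all sources has a partial deadlock if and only if some pattern contains all sources.

(d) Assume (B1), or assume that (B2) holds and every circuit contains a source. Then the instance has a total deadlock if and only if some pattern contains all sources.

*Proof. Part (a), from jams to patterns.* Fix a run leading to $z$, and let $u\in K$. If $z_u$ is a home state, select all arcs leaving $u$. Otherwise $u$ has made an output, and we select the arc of its last output.

For each selected arc $e=(u,v)$ we have $z_u=\pi_e(z_v)$. This follows from Lemma 3(c) in the first case and from Lemma 2 in the second. Thus $\mathrm{En}(z_u)$ meets $N_e(z_v)$, and so $v\in K$. The selected arcs form the required set $F$.

*Part (a), from patterns to jams.* We first choose a forest $T$ that covers $K$.

- If the pattern is rooted, take a spanning forest of $(K,F)$ whose roots are the sources in $K$.
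- Otherwise the pattern is strongly connected and contains no source. Take a shortest path from the set of sources to $K$. Attach to it a spanning tree of $(K,F)$ rooted at its last node.

In either case the roots of $T$ are exactly its sources. Its arcs leaving nodes of $K$ belong to $F$, and each of its nodes outside $K$ has one child. Give each root $u$ the feed $\Delta_u=L_u$. Give each other node of $T$ the feed $\Delta_u=L_u\cup\Sigma_d$, where $d$ is its parent arc.

We claim that

$$e=(u,v)\in F\setminus T\ \Longrightarrow\ x_u\text{ is a home state}.\tag{7}$$

Indeed, $v$ is a source or has a parent arc different from $e$. Moreover, $x_v$ is a value of $\pi_{e'}$ for some arc $e'\in F$ leaving $v$. So (7) follows from parts (b) and (a) of Lemma 3.

We now construct an initial run $r_u$ for each node of $T$, working from the leaves to the roots. It uses only $\Delta_u$ and the alphabets of the child arcs of $u$. It satisfies $P_e(r_u)=P_e(r_v)$ on each child arc $e=(u,v)$, and it ends in $x_u$ if $u\in K$. There are three cases.

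1. If $u\notin K$, apply Lemma 1 to the run of its only child.
2. Suppose that $u\in K$ and $x_u$ is not a home state. By (7), its unique arc $e=(u,v)$ in $F$ belongs to $T$, and it is the only child arc. Lemmas 1 and 2 give a matching run that ends in $\pi_e(x_v)=x_u$.
3. Suppose that $u\in K$ and $x_u$ is the home state $h$. By Lemma 3(a), $h=\pi_e(x_v^0)$ on every outgoing arc $e=(u,v)$. By Lemma 2, a run over $\Delta_u$ leads from $x_u^0$ to $h$. For each child arc $e=(u,v)$, apply Lemmas 1 and 2 to the aligned pair $(h,x_v^0)$ and the run $r_v$. This gives a matching run over $\Delta_u\cup\Sigma_e$ from $h$ to $\pi_e(x_v)=h$. Concatenate all these runs.

Lemma 4 combines the runs $r_u$ into a global run. It ends in a state $z$ with $z|_K=x$, uses no shared event of an arc outside $T$, and moves no node outside $T$.

Finally, let $e=(u,v)$ with $u\in K$ and $v\notin K$. Then $e\notin F$, so $x_u$ is not a home state and $e\notin T$. Thus $z_v$ was reached without events of $\Sigma_e$. If $\mathrm{En}(x_u)$ met $N_e(z_v)$, then $x_u=\pi_e(z_v)$ by Lemma 2, and $x_u$ would be a home state by Lemma 3(a). Hence $K$ is a jam.

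*Part (b).* In a total deadlock $z$, all components are stable. By Lemma 5(a), the sources are waiting. Suppose that $z_u$ is waiting and $\mathrm{En}(z_u)$ meets $N_e(z_v)$. Then $z_u=\pi_e(z_v)$ by Lemma 2, and $z_v$ is waiting by Lemma 5(b). So the waiting nodes form a jam, and part (a) applies.

*Part (c).* If a pattern contains all sources, apply part (a) to a rooted one.

Conversely, suppose that no source can ever move from the reachable state $z$. Then the sources are stable, and hence waiting. Call a step *eager* if its event is local, or if it starts from a state in which all components are stable. Consider the finite graph of eager steps reachable from $z$, and let $\mathcal C$ be a terminal strongly connected component of it. By (B2), local events cannot continue forever. So $\mathcal C$ contains a state in which all components are stable.

Let $K$ be the set of nodes that are waiting and take part in no step of $\mathcal C$. It contains the sources. Let $z'\in\mathcal C$, $u\in K$ and $e=(u,v)$, and suppose that $\mathrm{En}(z'_u)$ meets $N_e(z'_v)$. We show that $v\in K$, and may assume that $v$ is not a source.

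By Lemma 2, the pair on $e$ is aligned in $z'$. It remains aligned throughout $\mathcal C$, because $u$ does not move. At a state of $\mathcal C$ with all components stable, no event of $\Sigma_e$ can occur, since that would be an eager step involving $u$. By Lemma 5(b), $v$ is waiting at every such state. Therefore $v$ takes no input in $\mathcal C$.

Every step of $\mathcal C$ lies on a cycle, so (B2) implies that $v$ does not move in $\mathcal C$ at all. Hence $v\in K$. Thus $K$ is a jam in $z'$, and part (a) gives the pattern.

*Part (d).* Necessity is part (b). For sufficiency, take a rooted pattern containing all sources and reach it by the construction in part (a). The nodes of $K$ can never move again, and all other nodes are in their initial states.

Under (B1), move each of the other nodes by local events to a state enabling only inputs. No event can then occur.

Under the second hypothesis, the non-sources induce an acyclic graph. By (B2), a non-source that takes finitely many inputs takes finitely many steps. Induction in topological order shows that every continuation is finite. A maximal continuation ends in a total deadlock. □

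In a PCN every circuit passes through the input node, so either (B1) or (B2) suffices for part (d). The next theorem decides the pattern conditions without enumerating subgraphs.

**Theorem 2.** Consider a GPCN satisfying (A0)–(A4), with each chain length either prescribed in binary or left free.

(a) Some allowed instance has a pattern if and only if some $Z_u$ is nonempty. Some allowed instance has a pattern containing all sources if and only if $Z_u\ne\emptyset$ for every source $u$.

(b) Both conditions can be tested in polynomial time. So can (A0)–(A4), (B1) and (B2).

(c) If either condition holds, it holds in an instance in which each free length satisfies $M_P\le|X_P|+2$. For either condition, the length vectors of the instances satisfying it form a finite union of products of arithmetic progressions, singletons included.

*Proof. Part (a).* Take the states of a pattern at the nodes of the reduced graph. There is at least one such state. By Definition 2, none of them can be the first of them to be deleted, so they all survive.

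For the converse, call a node a *junction* if it is a source or an input node. By (A0), every other node has exactly one incoming arc, and every circuit contains a junction. Removing the arcs that enter junctions therefore leaves a forest rooted at the junctions.

Let $e=(u,v)$ enter a junction. Every $y\in Z_v$ has a successor, so it is a value of $\pi_{e'}$ for an arc $e'$ leaving $v$. By Lemma 3(a) and (b), $\pi_e(y)$ is the home state of $u$ if there is one, and is undefined otherwise. In particular, it does not depend on $y$. Thus

$$\text{if }(u,x)\text{ has a successor in }Z_v\text{, then every state of }Z_v\text{ is a successor of it.}\tag{8}$$

Choose an arbitrary surviving state at every junction that has one, and descend the forest. At a chosen home state, select all outgoing arcs. At any other chosen state, select one arc along which a successor survives.

If a selected arc enters a non-junction, choose a surviving successor there. No conflict arises, since that node has only one incoming arc. If the selected arc enters a junction, the state already chosen there is a successor, by (8).

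When an arc $(P',P'')$ is selected, with state $y$ chosen at $P''$, fix a length $M_P$ that produces the corresponding dependency arc. Give the $i$th copy the state $\pi_P^{M_P-i}(y)$. Chains that are not used receive any allowed length.

The result satisfies Definition 2 and contains every junction with a surviving state. If any state survives, following successors leads to such a junction, so the result is nonempty. This proves both equivalences.

*Parts (b) and (c).* The aligned pairs on an arc are found by a search in the product of its two generators, synchronized on $\Sigma_e$ only. One extra bit records whether the last output was on another arc. Requests, home states, the maps $\pi_e$ and all the assumptions then reduce to graph searches. Since they involve only neighboring subprocesses, the instance with all lengths equal to three suffices.

Prescribed powers of $\pi_P$ are computed by repeated squaring. Every value in the sequence $\pi_P^2(y),\pi_P^3(y),\dots$ occurs among its first $|X_P|$ terms. So the lengths $3,\dots,|X_P|+2$ produce all dependency arcs of a free chain. This gives the length bound, and the dependency graph can be built and pruned in polynomial time.

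Finally, when all lengths are prescribed, the dependency graph depends on them only through the maps $\pi_P^{M_P-1}$. Each of these is ultimately periodic in $M_P$. □

Consider again the railway, which satisfies (B1). Its waiting states are $2_\ell$ at a station, $1$ and $3$ at a space, and $2$ at a platform. Reading a pattern backwards from a platform, the spaces have states $1,3,1,\dots$. The state $2_\ell$ is not a home state, and it matches the first space of line $\ell$ exactly when that space is in state $1$, that is, when $M_\ell$ is odd. Theorem 1 therefore gives two exact answers:

- A jam is reachable if and only if the lines of odd length contain a circuit.
- Total deadlock is reachable if and only if every entry can reach such a circuit along lines of odd length.

The last theorem shows that the extra hypotheses in Theorem 1(d) cannot be removed by choosing a better decidable condition.

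**Theorem 3.** It is undecidable whether some instance of a given PCN satisfying (1)–(6) has a total deadlock. This holds even with one output node and one parameterized node.

*Proof.* We reduce from the halting problem for deterministic Turing machines started on a blank tape.

*Encoding.* Let $\Lambda$ consist of the tape symbols and the head symbols, which are pairs of a control state and a tape symbol. Let $\square$ be the blank and $s$ the initial head symbol. Let $g:\Lambda^3\to\Lambda$ be the local update rule, arranged so that the head disappears when the machine halts.

Put $\Gamma=\Lambda\cup\Lambda^2$. For $a,b,b',c\in\Lambda$, define

$$
\begin{aligned}
f(a,b)&=(a,b), & f((a,b),(b',c))&=g(a,b,c),\\
f(\square,(b,c))&=g(\square,b,c), & f((a,b),\square)&=g(a,b,\square),
\end{aligned}
$$

and extend $f$ arbitrarily to $\Gamma^2$. Set

$$\Phi(a_1\cdots a_n)=f(\square,a_1)\,f(a_1,a_2)\cdots f(a_n,\square),$$

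with $\Phi(\epsilon)=f(\square,\square)$. Then $\Phi^{2t}(s)$ is the configuration at time $t$ on cells $-t,\dots,t$. The word $\Phi^{2t+1}(s)$ lists the adjacent pairs of that configuration, padded with blanks.

Call a letter *live* if it is or contains a head symbol. The machine halts if and only if $\Phi^M(s)$ has no live letter for some $M\ge3$.

*The network.* The circuits are

$$I\to R\to O\to A\to I\qquad\text{and}\qquad I\to R\to O\to W\to H\to C\to D\to I,$$

and only $C$ is parameterized. The nodes $I$ and $A$ are as in Section IV-C, and $R$ is the single buffer $R_1$. The arcs from $H$ to $D$ carry copies of $\hat\Gamma=\Gamma\cup\{\#,\bot\}$. We write $?a$ and $!a$ for an input and an output on these arcs. The remaining distinguished nodes start in state $0$ and have the following transitions.

- $O$: $\ 0\xrightarrow{r_2}1\xrightarrow{\alpha}2\xrightarrow{\alpha'}0$ and $1\xrightarrow{\beta}0$.
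- $W$: $\ 0\xrightarrow{\beta}1$, $\ 1\xrightarrow{\mathit{bad}}1$, $\ 1\xrightarrow{\mathit{ok}}0$, and a local self-loop at $1$.
- $H$: $\ 0\xrightarrow{!a}0$ for non-live $a\in\Gamma$; $\ 0\xrightarrow{!a}1\xrightarrow{\mathit{bad}}0$ for live $a$ and for $a=\bot$; $\ 0\xrightarrow{!\#}2\xrightarrow{\mathit{ok}}0$; and local self-loops at $0$ and $1$.
- $D$: $\ 0\xrightarrow{?s}1\xrightarrow{?\#}0$; $\ 0\xrightarrow{?a}2\xrightarrow{?\bot}0$ for $a\in\Gamma\setminus\{s\}$; and $2\xrightarrow{\delta}2$.

The template $C$ has states $p_a,q_a$ for $a\in\hat\Gamma$ and starts in $q_\square$. Its transitions are

$$
\begin{aligned}
&p_a\xrightarrow{!a}q_a &&(a\in\hat\Gamma),\\
&q_a\xrightarrow{?f(a,b)}p_b,\qquad q_a\xrightarrow{?f(a,\square)}p_\# &&(a,b\in\Gamma),\\
&q_\#\xrightarrow{?\#}q_\square,\qquad q_\bot\xrightarrow{?a}q_\bot &&(a\in\Gamma),\\
&x\xrightarrow{?\bot}p_a &&(\text{every state }x,\ a\in\hat\Gamma).
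\end{aligned}
$$

Thus a copy of $C$ guesses its next output. It can revise the guess, but only by taking the input $\bot$. The loops at $q_\bot$ merely ensure that every input labels a transition.

Conditions (1), (2), (4) and (5) are immediate. Every arc except $(O,A)$ is free. On $(O,A)$, the relation $(\{0,1\}\times\{0\})\cup(\{2\}\times\{1,2\})$ proves both (3) and (6). On $(O,W)$, the relation $\{0,1\}\times X_W$ proves (6).

*Blocks.* A *block* of a word $w$ over $\hat\Gamma$ is a word $b\in\Gamma^*$ such that $\#b\#$ is a factor of $\#w$. We claim that, in any initial run of a copy of $C$, every block of the input word is the image under $\Phi$ of a block of the output word.

At the start of an input block, the copy is in $q_\square$, and its last output, if any, was $\#$. No input $\bot$ occurs during the block. Up to the closing input $\#$, the run therefore has the form

$$q_\square,\ p_{a_1},\ q_{a_1},\ \dots,\ p_{a_n},\ q_{a_n},\ p_\#,\ q_\#,\ q_\square\qquad(a_i\in\Gamma).$$

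Its outputs are $a_1\cdots a_n\#$ and its inputs are $\Phi(a_1\cdots a_n)\#$. This proves the claim. Conversely, such a run exists for every word $a_1\cdots a_n$.

Every block of the input word of $D$ equals $s$. By induction along a chain of length $M$, every block of the output word of $H$ equals $\Phi^M(s)$.

*Deadlock implies halting.* In a total deadlock, the local self-loops force $W$ to be in state $0$ and $H$ in state $2$. The last event on $(W,H)$, if any, was not $\mathit{bad}$, for otherwise $W$ would still be in state $1$. So it was $\mathit{ok}$, and the preceding output of $H$ was $\#$.

Since that event, or since the start if there was none, $H$ has taken no input. It has therefore output a word $b\#$, where $b\in\Gamma^*$ has no live letter. This $b$ is a block, so $b=\Phi^M(s)$, and the machine halts.

*Halting implies deadlock.* Suppose that $\Phi^M(s)$ has no live letter. Let $H$ output $\Phi^M(s)\#$. Let the $i$th copy of $C$ input $\Phi^{M-i+1}(s)\#$ and output $\Phi^{M-i}(s)\#$. Let $D$ input $s\#$. By Lemma 4, these runs combine into a global run.

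Now $W$, $H$, $D$ and all copies of $C$ enable only inputs. Execute $\iota\, r_1r_2\,\alpha\,\iota\, r_1\,\iota$. This leaves $I,R,O,A$ in states $1,1,2,1$, and no event can occur. □

**Remark 1.** Close $W\to H\to C\to D$ into a ring by identifying $\delta$ with $\beta$. The same proof shows that total deadlock is undecidable for rings satisfying (1)–(4), with $W$ in the role of the input node. With a source, by contrast, Theorems 1 and 2 decide total deadlock on rings, because a pattern covers the whole ring.

## VI. Conclusion

We corrected the main theorem of [1] and extended it to networks with any number of input nodes. Under (A0)–(A4), patterns determine exactly whether a jam is reachable, and their existence can be tested in polynomial time. They also decide total deadlock for networks that start empty, and for networks without free running in which every circuit contains a source. Without an extra hypothesis, total deadlock is undecidable already in the original model.

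Our results do not enumerate all deadlocked states. They also do not cover assembly nodes that need inputs from several arcs to produce an output, since such nodes violate (A3).

## Appendix

We first show that our assumptions follow from those of [1].

*Proof of Proposition 1.* Strong connectivity of the graph gives (A0). Conditions (1) and (2) give (A1) and (A2). Condition (4) gives (A4), since every non-source has in-degree one.

For (A3), let $(x,y)$ be aligned on $e=(u,v)$, as witnessed by runs $r$ and $t$. Let $\Theta$ be the set of all shared events of $u$ if $u$ is the input node, and the set of all outputs of $u$ otherwise. The remaining events of $u$ form its only feed. By the structure of a PCN, the alphabet of $v$ meets $\Theta$ exactly in $\Sigma_e$.

It suffices to place $(x,y)$ in a weak invariant simulation w.r.t. $\Theta$. Indeed, for $\sigma\in N_e(y)$, a run of $v$ from $y$ with projection $\sigma$ is then matched by a run of $u$ from $x$. The part of that run before $\sigma$ is over the feed.

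If $u$ is the input node, $(x,y)$ is reachable in the product of $u$ and $v$, and (5) applies. Otherwise, (3) or (6) places the initial pair in such a simulation $\mathcal S$. If $r$ has no outputs, invariance gives $(x,y)\in\mathcal S$.

If $r$ has outputs, write $r=r_1\tau r_2$, where $\tau\in\Sigma_e$ is the last one. By simulation, $u$ has an initial run whose $\Theta$-projection is $P_e(t)$, a word ending in $\tau$. Let $r_1'$ be the part of this run before that last $\tau$. By (2), $r_1'$ and $r_1$ end in the same state. So $r_1'\tau r_2$ is an initial run to $x$ with $\Theta$-projection $P_e(t)$. Invariance again gives $(x,y)\in\mathcal S$. □

From now on we assume (A0)–(A4) and let $e=(u,v)$ be an arc. Three facts follow directly from the definition of alignment.

- The initial pair is aligned.
- Alignment is preserved by a non-output move of $u$, by a move of $v$ outside $\Sigma_e$, and by a joint move in $\Sigma_e$.
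- In an initial global run, the current pair on $e$ is aligned if $u$ has made no output or its last output was on $e$.

The first lemma says that a node can follow its successor using any one feed.

**Lemma 1.** Let $(x,y)$ be aligned on $e$, let $\Delta$ be a feed of $u$, and let $t$ be a run of $v$ from $y$ to $y'$. Then $u$ has a run $r$ over $\Delta\cup\Sigma_e$ from $x$ to some $x'$, with $P_e(r)=P_e(t)$ and $(x',y')$ aligned.

*Proof.* We use induction on the length of $t$. For a step outside $\Sigma_e$, the node $u$ stays where it is. For a step $\sigma\in\Sigma_e$, use (A3) to enable $\sigma$ at $u$, and then execute it. Both operations preserve alignment. □

The next lemma steers $u$ into the waiting state determined by its successor.

**Lemma 2.** For a waiting state $x$ of $u$ and a state $y$ of $v$, the following are equivalent:

(i) $(x,y)$ is aligned;

(ii) $x=\pi_e(y)$;

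(iii) $\mathrm{En}(x)\cap N_e(y)\ne\emptyset$.

When they hold, $x$ is reachable over any given feed from every $x'$ aligned with $y$. In particular, the run in Lemma 1 can be made to end in $\pi_e(y')$ whenever that state is defined.

*Proof.* A run over a feed from a waiting state is empty, so (A3) shows that (i) implies (ii). By (A1), (ii) implies (iii).

Suppose that $\sigma$ lies in the intersection in (iii). Let $x'$ be any state aligned with $y$; one exists by Lemma 1. By (A3), a run over the given feed leads from $x'$ to a state enabling $\sigma$. By (A2), this state is $x$. This proves (i) and the remaining assertions. □

Home states govern both the arcs that have not been used and the switching of a node between its successors.

**Lemma 3.**

(a) Suppose that $y$ is reachable from $x_v^0$ without events of $\Sigma_e$. Then $\pi_e(y)$ is defined if and only if $u$ has a home state, and it equals every home state of $u$.

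(b) Suppose that $v$ is a source or has an incoming arc other than $e$. If $y$ is a value of $\pi_{e'}$ for an arc $e'$ leaving $v$, then $y$ is reachable from $x_v^0$ without events of $\Sigma_e$.

(c) If $z$ is reachable and $z_u$ is the home state $h$, then $\pi_e(z_v)=h$ for every arc $e=(u,v)$ leaving $u$.

*Proof. Part (a).* A home state is aligned with $y$, so it equals $\pi_e(y)$ by Lemma 2. Conversely, $(x_u^0,y)$ is aligned. If $\pi_e(y)$ is defined, Lemma 2 reaches it from $x_u^0$ over a feed, so it is a home state.

*Part (b).* The node $v$ has a feed $\Delta$ disjoint from $\Sigma_e$. Write $y=\pi_{e'}(y')$. Apply Lemmas 1 and 2 on the arc $e'$ to an initial run ending in $y'$. This gives an initial run of $v$ to $y$ over $\Delta\cup\Sigma_{e'}$.

*Part (c).* We prove the following invariant along an initial global run: $(h,z_v)$ is aligned on every outgoing arc $e=(u,v)$, except possibly the arc of the latest output of $u$. It holds initially by part (a). On each arc, alignment with $h$ persists until an event of that arc occurs.

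The only step that needs attention is an output $\sigma$ on $e=(u,v)$ when the previous output of $u$ was on a different arc $e'=(u,v')$. Just before this step, $h=\pi_e(z_v)$ and $\sigma\in N_e(z_v)$. So $h$ enables $\sigma$, and $z_u=h$ by (A2). At that moment the current pair on $e'$ is aligned, and it is $(h,z_{v'})$. The invariant is therefore preserved.

Finally, if $z_u=h$, then $h$ is also aligned with the successor on the arc of the latest output. Lemma 2 completes the proof. □

The following is the familiar gluing property of acyclic networks. It needs none of our assumptions.

**Lemma 4.** Let $T$ be a forest in a network. Suppose that each node $u$ of $T$ has an initial run $r_u$ whose shared events all belong to arcs of $T$. Suppose also that $P_e(r_u)=P_e(r_v)$ on each arc $e=(u,v)$ of $T$. Then there is an initial global run in which each node of $T$ performs $r_u$ and no other node moves.

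*Proof.* Add the nodes one at a time, parents before children, keeping an interleaving of the runs added so far. A new run shares events with the earlier runs only on its parent arc, if it has one. These events occur in the same order in both. Identify them, and insert the other steps of the new run in their proper order. □

The last lemma propagates waiting forward from the sources.

**Lemma 5.** Let $z$ be reachable.

(a) If $u$ is a source and $z_u$ is stable, then $z_u$ is waiting.

(b) If $z_u=\pi_e(z_v)$, the state $z_v$ is stable, and no event of $\Sigma_e$ can occur in $z$, then $z_v$ is waiting.

*Proof. Part (a).* The current pair is aligned on some arc leaving $u$. By (A1) and (A3), $u$ can enable an output using local events only. Since $z_u$ is stable, it already enables that output. By (A4), it enables no input.

*Part (b).* If $v$ is a source, use part (a). Otherwise, an event of $\Sigma_e$ enabled at $z_v$ would lie in $N_e(z_v)\subseteq\mathrm{En}(z_u)$, and so could occur. Hence $z_v$ enables no input on $e$. By (A4), it enables no input at all. □
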